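# An Exponential Bound on the Generalization Error of Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breiman (2001) bounded the error of a random forest by $\bar\rho(1-s^2)/s^2$, where $s$ is the strength of the trees and $\bar\rho$ their mean correlation. This bound and its second-moment refinements fall only linearly as the dependence between trees goes to zero. We show that one further average over pairs of trees gives exponential decay. It is the overlap $\omega$, the probability that two trees classifying the same random case consult a common source of randomness in the inputs. Within each class of positive strength $s$, the error is at most $4\exp(-s^2/(600\omega))$. The depth of the trees, the number of inputs and the number of classes do not enter, and nothing is assumed about worst-case inputs. The exponent is optimal up to its constant. For random input selection with locally dependent inputs, Breiman's bound can be multiplied by an exponentially small factor.

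**Keywords:** classification, ensemble, margin, concentration

## 1. Forests and their overlap

### 1.1. Introduction

Fix the training set, and let $p_j(\mathbf x)=P_\Theta(h(\mathbf x,\Theta)=j)$ be the share of trees voting for class $j$. The margin, strength and error of the forest are

$$mr(\mathbf X,Y)=p_Y(\mathbf X)-\max_{j\ne Y}p_j(\mathbf X),\qquad s=E\,mr,\qquad PE^*=P(mr<0).$$

Building on Amit and Geman (1997), Breiman (2001) showed that $\operatorname{var}(mr)\le V$, where $V=\bar\rho(1-s^2)$. For $s>0$ he concluded that

$$PE^*\le V/s^2.\tag{1}$$

Cantelli's inequality gives the smaller value $\operatorname{var}(mr)/(\operatorname{var}(mr)+s^2)$. This is the C-bound of Lacasse et al. (2007), extended to many classes by Laviolette et al. (2017). Masegosa et al. (2020) and Wu et al. (2021) gave second-order bounds that are easier to estimate and optimize. Theisen et al. (2023) obtained improvements under a competence condition. All of these use two moments of the vote, and two moments cannot give an exponential tail.

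Exponential tails are known for independent inputs under worst-case restrictions. Janson (2004) needs a sparse dependency graph among the voters. Gavinsky et al. (2015) need each input to affect few voters. Large trees meet neither condition, since one tree may use every input somewhere. The convex distance inequality of Talagrand (1995) does apply to paths through trees. Its variance factor is the mean number of inputs common to two paths, maximized over all input vectors. The closest work is that of Beck, Impagliazzo and Lovett (2012) and Alekseev et al. (2025). They need only average-case control of how often an input is read, but their bounds deteriorate polynomially with depth.

The quantity used here is an average over cases and pairs of trees, as $\bar\rho$ is.

**Definition 1.1.** Suppose the inputs are independent given $Y=y$. Draw a case from class $y$ and drop it down two independently drawn trees. The *overlap* $\omega_y$ is the probability that some input is tested on both paths.

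### 1.2. Outline of paper

Section 2 extends the definition to arbitrary input distributions and derives the main bound, Theorem 2.5. It rests on a concentration inequality proved in the Appendix. Section 3 multiplies (1) by an exponential factor, and Section 4 applies the results to random input selection. Section 5 gives lower bounds. Section 6 discusses limitations.

## 2. Accuracy in terms of strength and overlap

### 2.1. Sources

We assume that there are finitely many possible trees and that the inputs take finitely many values. For splits on single inputs, the second assumption costs nothing: replace each input by the interval between split points in which it falls. A forest of $K$ given trees is covered by taking $\Theta$ uniform on them.

Let $Z=(Z_1,\dots,Z_n)$ have independent, finite-valued coordinates, called *sources*. Values of probability zero are discarded. A *query tree* reads one source at each internal node and has one branch for each value. No source is read twice on a path.

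Given a forest of query trees, let $L$ and $L'$ be the leaves reached by the same $Z$ in two independently drawn trees. Leaves of different trees are regarded as distinct. Write $S(\ell)$ for the set of sources read on the way to the leaf $\ell$.

**Definition 2.1.** The overlap of a forest of query trees is

$$\omega=P\big(S(L)\cap S(L')\ne\emptyset\big).$$

To apply this to classification, represent the distribution of $\mathbf X$ in class $y$ by computing each input from independent sources with a query tree. A classification tree then becomes a query tree: evaluate each input when it is tested, skipping sources already read. Let $\omega_y$ be the resulting overlap.

Every distribution has a representation, since $\mathbf X$ itself can serve as a single source. The results hold for every representation. For conditionally independent inputs, $Z=\mathbf X$ gives Definition 1.1. Section 4 has examples with dependent inputs.

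Let $\nu$ be the law of $L$. For a set $A$ of sources, put

$$\psi(A)=\nu\{\ell:S(\ell)\cap A\ne\emptyset\}.$$

We say that $\ell$ *meets* or *avoids* $A$ according as $S(\ell)$ does. Three elementary facts will be used repeatedly.

**Lemma 2.2.**

*(a) If $S(\ell)\cap S(\ell')=\emptyset$, then $P(L=\ell,L'=\ell')=\nu(\ell)\nu(\ell')$.*

*(b) $P(S(L)\cap S(L')\neq\emptyset\mid L=\ell)=\psi(S(\ell))$. In particular, $\omega=E\,\psi(S(L))$.*

*(c) Conditioning on the values of the sources in $A$ does not change the probability of a leaf avoiding $A$. The leaves meeting $A$ have total probability $\psi(A)$ both before and after conditioning.*

**Proof:** Given the tree, the event of reaching $\ell$ depends only on the sources in $S(\ell)$. Independence gives (a) and the first part of (c). Summing over the leaves that avoid $S(\ell)$, or $A$, and taking complements gives the rest. □

### 2.2. The vote concentrates

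Give each leaf a value $g(\ell)\in[0,1]$, and let $f(Z)=E[g(L)\mid Z]$ be the forest average. Let $P$ be the law of $Z$, and let $D(Q\|P)$ denote relative entropy.

**Theorem 2.3.** *For every forest of query trees and every distribution $Q$ of $Z$,*

$$E_Qf-E_Pf\le\sqrt{137\,\omega\,D(Q\|P)}.\tag{2}$$

*Consequently, for $t>0$,*

$$P(f\ge Ef+t)\le\exp\Big(-\frac{t^2}{137\,\omega}\Big).\tag{3}$$

**Proof:** See the Appendix. □

When $\omega=0$, the right side of (3) is read as zero.

The difficulty is that $\omega$ describes typical cases, while (3) concerns exponentially rare ones. On a rare case all the paths may run together. The theorem shows that this cannot happen often enough to spoil the Gaussian tail.

For comparison with the depth-dependent results, suppose each source is read with probability at most $\mu$ and the depth is at most $d$. Lemma 2.2(b) then gives $\omega\le\mu E|S(L)|\le\mu d$.

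### 2.3. Strength and overlap

Attach a class to each leaf, and put $\Delta_j=p_j-Ep_j$. A union bound over the wrong classes would introduce their number. Random signs avoid this.

**Lemma 2.4.** *If $E(p_y-p_j)\ge a>0$ for every $j\ne y$, then*

$$P\Big(p_y\le\max_{j\ne y}p_j\Big)\le4\exp\Big(-\frac{a^2}{548\,\omega}\Big).$$

**Proof:** Put $\varepsilon_y=-1$, and let the other $\varepsilon_j$ be independent fair signs. Give a leaf of class $j$ the value $(1+\varepsilon_j)/2$. For fixed signs,

$$f-Ef=\tfrac12\sum_j\varepsilon_j\Delta_j.$$

Fix a value of $Z$ at which $p_k\ge p_y$ for some $k\ne y$. Then $\Delta_k-\Delta_y\ge a$. With probability at least $1/4$ over the signs, $\varepsilon_k=1$ and $\sum_{j\ne k,y}\varepsilon_j\Delta_j\ge0$. In that event $f-Ef\ge a/2$. Average over $Z$, and apply (3) for each choice of signs. □

Return to the classification problem. For each class of positive probability, write

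$$\pi_y=P(Y=y),\qquad s_y=E(mr\mid Y=y),\qquad v_y=\operatorname{var}(mr\mid Y=y).$$

If $s_y>0$, define

$$B_y=\min\Big\{\frac{v_y}{v_y+s_y^2},\ 4\exp\Big(-\frac{s_y^2}{600\,\omega_y}\Big)\Big\}.$$

Otherwise put $B_y=1$.

**Theorem 2.5.** *For every forest, every distribution of $(\mathbf X,Y)$ and every representation by sources,*

$$PE^*\le P(mr\le0)\le\sum_y\pi_yB_y.$$

*If $s>0$, the right side is at most the C-bound, and hence at most the bound in (1).*

**Proof:** In class $y$, $E(p_y-p_j)\ge s_y$ for all $j\ne y$. Lemma 2.4 and Cantelli's inequality therefore give $P(mr\le0\mid Y=y)\le B_y$. For the last assertion, the Cauchy–Schwarz inequality gives

$$\sum_y\pi_y(1-B_y)\ge\sum_{y:s_y>0}\frac{\pi_ys_y^2}{v_y+s_y^2}\ge\frac{\big(\sum_{y:s_y>0}\pi_ys_y\big)^2}{E\,mr^2}\ge\frac{s^2}{\operatorname{var}(mr)+s^2}.\qquad\square$$

To see how overlap is related to correlation, work within class $y$. The sum $\sum_jE\Delta_j^2$ is the probability that $L$ and $L'$ carry the same class, minus the same probability under $\nu\otimes\nu$. By Lemma 2.2(a), pairs with disjoint paths cancel, so the sum is at most $\omega_y$. The margin differs from the constant $\min_{j\ne y}E(p_y-p_j)$ by at most $\max_j|\Delta_y-\Delta_j|$. Hence

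$$v_y\le2\sum_jE\Delta_j^2\le2\omega_y.$$

Breiman's argument would thus give an error of order $\omega_y/s_y^2$ in class $y$. Theorem 2.5 gives an error exponentially small in the reciprocal of that ratio.

## 3. Using correlation and overlap together

The two terms in $B_y$ cannot in general be multiplied, as Section 5 shows. A product bound does hold if the overlap stays small under conditioning.

**Definition 3.1.** A number $\omega^*>0$ is a *uniform overlap bound* if, given any class and any values of any set $A$ of sources, the probability that the two paths share a source outside $A$ is at most $\omega^*$.

**Theorem 3.2.** *Suppose $s_*=\min_ys_y>0$. For $0\le a<s_*$,*

$$PE^*\le\frac{V}{V+(s-a)^2}\,\min\Big\{1,\ 5\exp\Big(-\frac{a^2}{600\,\omega^*}\Big)\Big\}.$$

*In particular,*

$$PE^*\le\frac{\bar\rho(1-s^2)}{s^2}\cdot20\exp\Big(-\frac{s_*^2}{2400\,\omega^*}\Big).\tag{4}$$

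**Proof:** Reveal $Y$ at time zero, and then the sources one at a time. Let $\mathcal G_t$ be the information at time $t$, and put

$$N_t=\min_{j\ne Y}E(p_Y-p_j\mid\mathcal G_t)\ \ge\ E(mr\mid\mathcal G_t).$$

The process starts above $a$ and ends at $mr$. Let $T$ be the first time that $N_t\le a$, and let $C$ be the event that there is such a time. Every error lies in $C$.

Since $E(mr;C)\le aP(C)$,

$$(s-a)P(C)\le-\operatorname{cov}(mr,I_C)\le\sqrt{V\,P(C)(1-P(C))}.$$

Therefore $P(C)\le V/(V+(s-a)^2)$.

At any time, substituting the revealed values gives a forest on the remaining sources with overlap at most $\omega^*$. In this forest, every source $i$ satisfies $\psi(\{i\})^2\le E\psi(S(L))\le\omega^*$. By Lemma 2.2(c), one step changes $N_t$ by at most $2\sqrt{\omega^*}$. So $N_T\ge a-2\sqrt{\omega^*}$ on $C$.

Put $z=a/\sqrt{\omega^*}$. By Lemma 2.4, the conditional probability of error at time $T$ is at most $4\exp(-(z-2)_+^2/548)$. Since $(z-2)_+^2\ge\frac{11}{12}z^2-44$, this is at most $5\exp(-z^2/600)$. This proves the first bound. For (4), take $a=s_*/2\le s/2$. □

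## 4. Forests using random input selection

Suppose there are $M$ inputs, and each node is split on one of $F$ candidates drawn uniformly and afresh. Suppose the depth is at most $d$. The splitting criterion and the resampling of the training set are arbitrary.

Fix $\mathbf x$. At each level of its path, a given input is a candidate with probability at most $F/M$. Thus

$$P_\Theta(\text{input }i\text{ is tested on the path of }\mathbf x)\le dF/M.\tag{5}$$

Suppose that, in every class, each input has sources in common with at most $b$ inputs, itself included. Conditionally independent inputs have $b=1$. Given one path, the other can overlap it only by testing one of at most $bd$ inputs. By (5), we may take $\omega^*=bd^2F/M$, and (4) gives the following.

**Corollary 4.1.** *Under these conditions, for every training set with $s_*>0$,*

$$PE^*\le\frac{\bar\rho(1-s^2)}{s^2}\cdot20\exp\Big(-\frac{s_*^2M}{2400\,b\,d^2F}\Big).$$

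In this special case Talagrand's inequality also gives an exponent of this order, though without the correlation factor.

Because $\omega_y$ is an average, dependence of unbounded range is allowed too. Suppose that in class $y$ the inputs form a Markov chain with $P(X_i=\cdot\mid X_{i-1})\ge\epsilon\lambda_i(\cdot)$ for some distributions $\lambda_i$. Let the source $Z_i$ supply a fresh draw from $\lambda_i$ with probability $\epsilon$. Otherwise let it supply a random map giving $X_i$ from $X_{i-1}$. The first input is always a fresh draw.

An input is evaluated by reading back to the last fresh draw. So two inputs share sources only within one block between fresh draws. The longest block has mean length at most

$$\sum_{k\ge0}\min\{1,Me^{-\epsilon k}\}\le1+\frac{1+\log M}{\epsilon}.$$

Applying (5) for each value of $Z$ shows that Theorem 2.5 holds with

$$\omega_y\le\frac{d^2F}{M}\Big(1+\frac{1+\log M}{\epsilon}\Big).$$

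## 5. How far the bound can be improved

Consider two-class problems with conditionally independent inputs. Let $W(s,v,\omega)$ be the supremum of $PE^*$ over such problems and over forests with $s_y\ge s$, $v_y\le v$ and $\omega_y\le\omega$ in both classes.

**Theorem 5.1.** *Let $0<s\le1/2$, $v>0$ and $0<\omega\le s^2$. Put $K=\lceil12s^2/\omega\rceil$. Then*

$$\min\Big\{\frac v{16s^2},\,e^{-K\log K}\Big\}\le W(s,v,\omega)\le\min\Big\{\frac v{v+s^2},\,4e^{-s^2/(600\omega)}\Big\}.$$

*If $v\ge\omega$, then also $W(s,v,\omega)\ge e^{-19s^2/\omega}$.*

**Proof:** The upper bound is Theorem 2.5. For the lower bounds, let $Y=\pm1$. With probability $1-2s$, the tree reads nothing and votes for a class chosen by a fair coin. Such trees add nothing to the margin or the overlap. With probability $2s$, it is chosen uniformly from $K$ trees specified below.

For the first lower bound, put $\eta=\min\{v/(16s^2),K^{-K}\}$. Let $X_k=(Y,J_k)$ for $k\le K$, where the flags $J_k$ are independent of each other and of $Y$. Each flag is one with probability $\eta^{1/K}\le1/K$. Tree $k$ reads $X_k$ and votes $Y$ if $J_k=0$. Otherwise it reads every input, and votes $-Y$ if all flags are one and $Y$ if not.

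The margin is $-2s$ with probability $\eta$, and $2s$ otherwise. So $s_y\ge s$, $v_y\le16s^2\eta\le v$ and $PE^*=\eta$. Two of the $K$ trees overlap only if they have the same index or one of their two flags is one. Hence $\omega_y\le4s^2\cdot3/K\le\omega$.

For the second lower bound, let each $X_k$ independently equal $Y$ with probability $3/4$, and $-Y$ otherwise. Tree $k$ votes $X_k$. Then $s_y=s$, $\omega_y=4s^2/K\le\omega$ and $v_y=3s^2/K\le v$. The forest errs when all inputs are wrong. Since $K\le13s^2/\omega$, we get $PE^*\ge4^{-K}\ge e^{-19s^2/\omega}$. □

So the exponent $s^2/\omega$ has the right order. Letting $v\to0$ shows that no factor exponentially small in $s^2/\omega$ can multiply the C-bound. This is why Section 3 uses $\omega^*$.

A variant of the second example shows the gain over the earlier bounds. Take $s=1/2$ and $K$ odd. Add to each input an independent flag of probability $1/K$. A tree that sees a flag reads all the inputs and votes with their majority. This changes the margin by $O(1/K)$ in $L^2$, so the C-bound is asymptotic to $3/K$.

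Every tree now depends on every input, and at some input vectors every path reads every input. Depth times the probability of reading an input is at least one. The exponential inequalities cited in Section 1.1, applied to this forest, give no decay in $K$. But $\omega_y\le3/K$, and Theorem 2.5 gives $PE^*\le4e^{-cK}$ with an absolute constant $c>0$.

## 6. Remarks and conclusions

Averages over single trees and pairs of trees can certify an exponentially small error, provided the pair statistic records what the trees read as well as how they vote. For conditionally independent inputs, the overlap has a natural out-of-bag estimate. For each case, count the pairs of trees that left it out and whose paths test a common input. The accuracy of this estimate is not studied here.

There are two limitations. First, the gain requires a representation with small overlap. When the inputs are strongly dependent or the paths very long, the overlap may be near one, and Theorem 2.5 reduces to the C-bound within each class. Second, the constants have not been optimized. The exponential term wins in the examples only when $s_y^2/\omega_y$ is in the thousands, so the result concerns the rate and is not a numerical certificate for small problems.

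Two questions remain open: the best constant in Theorem 2.3, and whether the factor $\log K$ in Theorem 5.1 is needed when $v$ is far below $\omega$.

## Appendix: Proof of Theorem 2.3

The plan is to reveal sources by following randomly chosen trees, while cutting off paths that have become likely to meet other paths. A potential function controls the mass cut off, even when $Z$ is drawn from $Q$.

Several ingredients have precedents. Obtaining concentration from an entropy inequality follows Marton (1986); see also Gavinsky et al. (2015). Restricting or pruning a forest to control heavily read variables is in the spirit of Beck et al. (2012) and Alekseev et al. (2025). Sampling in inverse proportion to degree is borrowed from the Caro–Wei argument for independent sets (see Alon & Spencer, 2016).

Fix $0<\kappa\le\beta$. We work with forests whose leaves are marked *live* or *dead*. Initially all are live. Put $G=g$ on live leaves and $G=1$ on dead leaves, and define

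$$m=E[g(L);L\text{ live}],\qquad\Phi=\beta\,\nu(\text{dead})+E[\psi(S(L));L\text{ live}].$$

The quantities $\nu,\psi,m,\Phi$ always refer to the current forest and to the product law $P$ of its sources. Initially $m=E_Pf$ and $\Phi=\omega$.

### A.1. Cutting

For an internal node $t$, let $A_t$ be the set of sources on the path from the root to $t$, including the one read at $t$. On each path, replace the first node with $\psi(A_t)>\beta$, if there is one, by a dead leaf. All replacements are made at once, using the old $\psi$.

Paths only become shorter, so $\psi$ does not increase. For each tree and each $Z$, the value $G(L)$ does not decrease. Also $m$ does not increase.

Nor does $\Phi$ increase. Each removed leaf contributed at least $\beta$ per unit mass, and its replacement contributes exactly $\beta$. The other leaves contribute no more than before.

After cutting,

$$\psi(S(\ell))\le\beta\ \text{ for every leaf }\ell,\qquad E\,\psi(S(L))\le\Phi,\qquad E\,G(L)\le m+\Phi/\beta.\tag{A1}$$

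### A.2. Probing

Take a forest satisfying (A1). Independently of $Z$ and of each other, draw a tree and a uniform variable $U$ on $(0,1)$. Follow $Z$ down the tree, reading the source at node $t$ as long as $U\psi(A_t)\le\kappa$. Stop at a leaf, or at the first node where this condition fails.

Let $O$ be the node at which the probe stops. It determines the set $R$ of sources read, and their values. Under $P$, given $O$, the other sources retain their product law.

Substitute the revealed values into every tree. The leaves of the new forest are the old leaves consistent with those values, with $S(\ell)$ replaced by $S(\ell)\setminus R$. Let $m'$ and $\Phi'$ belong to the new forest. Put $r=\psi(R)$, computed in the old forest.

**Lemma A.1.** *Under $P$:*

*(i) $r\le\beta$ and $Er^2\le2\kappa\Phi$;*

*(ii) $Em'=m$ and $|m'-m|\le r$;*

*(iii) $E\Phi'\le\Phi$ and $|\Phi'-\Phi|\le3\beta r$.*

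**Proof:** (i) Let $L$ be the leaf the probe would reach if it were never stopped. Since $R\subseteq S(L)$, we have $r\le\psi(S(L))\le\beta$. Also $Ur\le\kappa$, and $U$ is independent of $L$. So

$$Er^2=\int_0^\infty2t\,P(r>t)\,dt\le\int_0^\infty2t\cdot\frac\kappa t\,P\big(\psi(S(L))>t\big)\,dt\le2\kappa\Phi.$$

(ii) Now let $L,L'$ come from fresh trees, independent of the probe. Then $m'=E[g(L)I(L\text{ live})\mid O]$, which has mean $m$. The bound on $|m'-m|$ follows from Lemma 2.2(c).

(iii) By Lemma 2.2(b),

$$\Phi=\beta P(L\text{ dead})+P\big(L\text{ live},\ S(L)\cap S(L')\ne\emptyset\big).$$

The same lemma, applied to the new forest, gives

$$\Phi'=\beta P(L\text{ dead}\mid O)+P\big(L\text{ live},\ (S(L)\cap S(L'))\setminus R\ne\emptyset\mid O\big).$$

Taking expectations gives $E\Phi'\le\Phi$.

For the size of the change, use instead the product form

$$\Phi=\beta\nu(\text{dead})+(\nu\otimes\nu)\{(\ell,\ell'):\ell\text{ live},\ S(\ell)\cap S(\ell')\ne\emptyset\},$$

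and the corresponding form of $\Phi'$. By Lemma 2.2(c), the terms involving only leaves that avoid $R$ are the same in both. The leaves meeting $R$ have mass $r$ in both. We bound the remaining terms in either forest.

For any leaf, the leaves that overlap it and avoid $R$ have mass at most $\beta$, by (A1). So the terms in which $\ell$ meets $R$, whether $\ell$ is dead or live, total at most $r(\beta+r)$. The terms in which $\ell$ avoids $R$ and $\ell'$ meets $R$ total at most $r\beta$. Both remainders therefore lie in $[0,3\beta r]$. □

### A.3. Changing the distribution

Write $D=D(Q\|P)$. Take an integer $N\ge1/(12\beta)$ and set $\kappa=1/(12N)$. Cut the original forest. Then perform $N$ probes with independent auxiliary randomness, cutting after each one.

The forest after $j$ rounds is a function of the history $H_j=(O_1,\dots,O_j)$. Denote its functionals by $m_j$ and $\Phi_j$. Then $m_0\le E_Pf$ and $\Phi_0\le\omega$. Under $P$, given $H_j$, the unread sources have their original product law. So Lemma A.1 applies in every round.

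Run this same procedure with $Z$ drawn from $Q$. Let $e_j$ be the relative entropy of the law of $O_{j+1}$ given $H_j$ under $Q$, with respect to the corresponding law under $P$. Put $d_j=E_Qe_j$. The chain rule and the data processing inequality give

$$\sum_{j=0}^{N-1}d_j\le D.\tag{A2}$$

For distributions $q,p$ and any function $\xi\le1$,

$$E_q\xi\le D(q\|p)+\log E_pe^\xi\le D(q\|p)+E_p\xi+\tfrac34E_p\xi^2.\tag{A3}$$

The first step is the entropy variational inequality. The second uses $e^\xi\le1+\xi+\frac34\xi^2$.

Given $H_j$, apply (A3) to the next probe with $\xi=(\Phi'-\Phi_j)/(3\beta^2)$, and again with $\xi=(m'-m_j)/\beta$. In both cases Lemma A.1 gives

$$|\xi|\le r/\beta\le1,\qquad E_P\xi\le0,\qquad E_P\xi^2\le2\kappa\Phi_j/\beta^2.$$

Cutting increases neither functional. With $x=\max_{j\le N}E_Q\Phi_j$, we obtain

$$E_Q\Phi_{j+1}\le E_Q\Phi_j+3\beta^2d_j+\tfrac92\kappa x,\qquad E_Qm_{j+1}\le E_Qm_j+\beta d_j+\frac{3\kappa x}{2\beta}.$$

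Sum these, using (A2) and $N\kappa=1/12$. The first gives $x\le\omega+3\beta^2D+\frac38x$. Thus, for all $j\le N$,

$$x\le\tfrac85(\omega+3\beta^2D),\qquad E_Qm_j\le E_Pf+\beta D+\frac x{8\beta}.\tag{A4}$$

### A.4. A round that reveals little

By (A2), some $j<N$ has $d_j\le D/N=12\kappa D$. Fix this $j$ and condition on $H_j$. Let $\nu_Q$ be the leaf distribution of the current forest when $Z$ has law $Q(\cdot\mid H_j)$.

Cutting never lowers $G(L)$, and substituting true values does not change it. Hence

$$E_Q(f\mid H_j)\le E_{\nu_Q}G.\tag{A5}$$

Put $u(\ell)=\kappa/\max\{\kappa,\psi(S(\ell))\}$. Since $\psi(A_t)$ is nondecreasing along a path, the next probe ends at the leaf $\ell$ with probability $u(\ell)\nu(\ell)$ under $P$, and $u(\ell)\nu_Q(\ell)$ under $Q$. Define

$$\xi(\ell)=\frac{\kappa\,(2G(\ell)-1)}{\beta\,u(\ell)}$$

at leaves, and $\xi=0$ at internal nodes. By (A1), $|\xi|\le1$, and, conditionally on $H_j$,

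$$E_Q\xi-E_P\xi=\frac{2\kappa}\beta\big(E_{\nu_Q}G-E_\nu G\big),\qquad E_P\xi^2\le\frac{\kappa(\kappa+\Phi_j)}{\beta^2}.$$

Combining (A3), (A5) and the last part of (A1) gives

$$E_Q(f\mid H_j)\le m_j+\frac{\Phi_j}\beta+\frac{\beta e_j}{2\kappa}+\frac{3(\kappa+\Phi_j)}{8\beta}.$$

Take expectations under $Q$ and use (A4):

$$E_Qf-E_Pf\le7\beta D+\frac{3x}{2\beta}+\frac{3\kappa}{8\beta}\le\frac{71}5\beta D+\frac{12\,\omega}{5\beta}+\frac{3\kappa}{8\beta}.$$

Let $N\to\infty$, so that $\kappa\to0$, and take the infimum over $\beta>0$. Since $4\cdot71\cdot12/25<137$, this proves (2).

Finally, suppose $C=\{f\ge E_Pf+t\}$ has positive probability, and take $Q=P(\cdot\mid C)$. Then $D=\log(1/P(C))$ and $E_Qf-E_Pf\ge t$. So (2) gives (3). □

## References

Alekseev, Y., Göös, M., Myasnikov, K., et al. (2025). Sampling permutations with cell probes is hard. arXiv:2512.02724.

Alon, N. & Spencer, J. (2016). *The Probabilistic Method* (4th ed.). Wiley.

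Amit, Y. & Geman, D. (1997). Shape quantization and recognition with randomized trees. *Neural Computation, 9*, 1545–1588.

Beck, C., Impagliazzo, R., & Lovett, S. (2012). Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. ECCC Report TR12-042.

Breiman, L. (2001). Random forests. *Machine Learning, 45*, 5–32.

Gavinsky, D., Lovett, S., Saks, M., & Srinivasan, S. (2015). A tail bound for read-k families of functions. *Random Structures & Algorithms, 47*, 99–108.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms, 24*, 234–248.

Lacasse, A., Laviolette, F., Marchand, M., Germain, P., & Usunier, N. (2007). PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. *Advances in Neural Information Processing Systems, 19*.

Laviolette, F., Morvant, E., Ralaivola, L., & Roy, J.-F. (2017). Risk upper bounds for general ensemble methods with an application to multiclass classification. *Neurocomputing, 219*, 15–25.

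Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory, 32*, 445–446.

Masegosa, A. R., Lorenzen, S. S., Igel, C., & Seldin, Y. (2020). Second order PAC-Bayesian bounds for the weighted majority vote. arXiv:2007.13532.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS, 81*, 73–205.

Theisen, R., Kim, H., Yang, Y., Hodgkinson, L., & Mahoney, M. W. (2023). When are ensembles really effective? arXiv:2305.12313.

Wu, Y.-S., Masegosa, A. R., Lorenzen, S. S., Igel, C., & Seldin, Y. (2021). Chebyshev-Cantelli PAC-Bayes-Bennett inequality for the weighted majority vote. arXiv:2106.13624.
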